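# Scaling limits of degenerate data augmentation with exponential family imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary data augmentation (DA) procedures whose latent variable, given the parameter, follows a natural exponential family. Suppose that the rescaled posterior densities converge locally uniformly to the normal density and satisfy exponential tail bounds. Suppose also that the log-partition functions, divided by $r_n\to\infty$, converge pointwise up to affine terms. We prove that the chain accelerated by $r_n$ converges, in finite dimensional distributions, to a Markov process determined by the limiting convex function. This holds in every dimension, with no smoothness or strict convexity of the limit. It identifies the order of weak consistency with the averaged missing information. The main tool is a dimension-free stability estimate in the supremum norm. As an application, we consider a logistic model with missing responses and covariates of tail index $\kappa\in(0,1)$. The size of one step suggests $n^{(1-\kappa)/(1+\kappa)}$ iterations. The true order is $n^{(1-\kappa)/(2\kappa)}$, and the limit is a non-Gaussian process in a random environment of hyperplanes.

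**Mathematics Subject Classification.** 65C40, 62E20, 60K37.

*Keywords and phrases.* Markov chain Monte Carlo, local degeneracy, mirror Langevin diffusion, random environment.

## 1. Introduction

The large sample behavior of a data augmentation (DA) procedure is well understood when the augmented model is regular. The rescaled chain is close to a Gaussian autoregression, and the required number of iterations does not grow with the sample size [3, 13, 19]. Kamatani [14] studied the opposite situation, *local degeneracy*, in which one step is negligible compared with the spread of the posterior, and connected it to non-regularity of the augmented model.

Two rates are proposed at the end of [14]. The *order of weak consistency* is a sequence $r_n$ such that ergodic averages of length $M_n$ converge whenever $M_n/r_n\to\infty$. The *order of degeneracy* is the reciprocal of the rescaled step size. The first is the cost of the algorithm, and the second is easier to find. In [12], the first was obtained for a mixture model from a diffusion limit. It was suggested there that such limits hold more widely, and that $r_n$ can be estimated by

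$$\frac{\mathbb V[\theta\mid x_n]}{\mathbb V[\theta_1-\theta_0\mid x_n]},\tag{1.1}$$

where $x_n$ is the observation and $(\theta_m)$ is the stationary chain. This leaves two questions. What are the possible limits of a degenerate procedure, and what determines its time scale?

We answer both when the posterior is asymptotically normal, in the sense of Assumption 2.5, and the latent variable is drawn from a natural exponential family. The latter holds for the binary probit procedure of [1], for the mean of Gaussian random effects with known variance, and for the imputation of responses in logistic or Poisson regression. It excludes latent variables with parameter-dependent support.

Let $\Lambda_n$ be the log-partition function in the local parameter. Its Hessian is the missing information. Our main result, Theorem 2.6, says that if $\Lambda_n/r_n\to A$ pointwise up to affine terms, then the chain accelerated by $r_n$ has a limit that depends only on $A$. Nothing is assumed about the moments of a step or the pointwise behavior of the missing information. Every finite convex function $A$ occurs. Among those with square integrable gradient, only the quadratic ones give Gaussian processes.

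Rough functions $A$ arise from i.i.d. data. Consider logistic regression with covariates $z^i\in\mathbb R^d$, $d\ge2$, in which the response $y^i$ is recorded only if $|z^i|\le1$. The DA procedure repeats

$$\begin{cases}\textbf{simulate } y^i\mid z^i,\theta\sim \text{Bernoulli}\big((1+e^{-z^i\cdot\theta})^{-1}\big)\quad(|z^i|>1),\\ \textbf{simulate } \theta \text{ from the posterior given the completed data.}\end{cases}\tag{1.2}$$

Let the covariates have a multivariate $t$ distribution with $\kappa<1$ degrees of freedom, and let the true parameter be nonzero. The posterior is log-concave and asymptotically normal. For each linear projection, the ratio (1.1) is $O_{\mathbb P}(n^{(1-\kappa)/(1+\kappa)})$, which is less than $n$. Nevertheless the procedure needs order $n^{(1-\kappa)/(2\kappa)}$ iterations, and this can be any positive power of $n$. A few large covariates create hyperplanes which the chain seldom crosses and which a typical step does not meet.

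For smooth $A$ with positive Hessian, our limit is the mirror Langevin diffusion [21]. Gibbs-type chains have been related to such diffusions in [6, 7], in a smooth setting. For a Gaussian latent variable, the maximal correlation is compared with the Poincaré constant in [16]. The difficulty here is that the Hessians of $\Lambda_n/r_n$ converge only as measures. In dimension one, the corresponding stability of diffusions goes back to Stone [20], and heavy-tailed barriers were treated by Kawazu and Kesten [15]. For Hessians bounded above and below, it follows from the div–curl lemma of homogenization theory [11]. Neither argument applies to general convex functions in several variables, and we know of no earlier stability result for them.

Section 2 contains the stability estimate, the limit theorem and their consequences. Section 3 treats (1.2), and Section 4 collects some remarks.

We write $\gamma$ for the standard normal density on $\mathbb R^d$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma)$. Other weights are shown by subscripts. The ball of radius $R$ about the origin is $B_R$. We use freely that finite convex functions converging on a dense set converge locally uniformly ([18], Thm. 10.8).

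## 2. Scaling limit

### 2.1. Definition of the limit

Let $\pi$ be a probability density on $\mathbb R^d$, which represents the posterior of a local parameter $h$. The observation is fixed throughout this section. Let the latent variable have the law

$$P(dy\mid h)=\exp\{h\cdot S(y)-\Lambda(h)\}\,\nu(dy),\tag{2.1}$$

where $\Lambda$ is finite on $\mathbb R^d$. Then $\Lambda$ is smooth and convex, and $S$ has mean $\nabla\Lambda(h)$ and covariance $\nabla^2\Lambda(h)$. The DA kernel $K$ draws $y$ from (2.1), and then draws $h'$ from the density proportional to $e^{h'\cdot S(y)-\Lambda(h')}\pi(h')$. It is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$.

For an integrable weight $w\ge0$, put

$$\mathcal D_w(f)=\inf_F\iint|f(h)-F(y)|^2P(dy\mid h)\,w(h)\,dh .$$

This is increasing in $w$, and the infimum is attained at the conditional mean of $f$ given $y$. In particular $\mathcal D_\pi(f)=\langle f,(1-K)f\rangle_\pi$. If $f$ vanishes outside a set $\Omega$, then

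$$\mathcal D_w(f)\le\mathcal D_{w1_\Omega}(f)+\|f\|_\infty^2\int_{\Omega^c}w.\tag{2.2}$$

For $r>0$, the resolvent $G=(1+r(1-K))^{-1}$ is a Markov operator, and

$$\langle g,Gg\rangle_\pi=\max_u\{2\langle g,u\rangle_\pi-\|u\|_\pi^2-r\mathcal D_\pi(u)\}.\tag{2.3}$$

The maximum is attained at $u=Gg$.

Let $A:\mathbb R^d\to\mathbb R$ be convex. Its distributional Hessian $D^2A$ is a measure with values in the positive semidefinite matrices. For a vector field $v\in C_c^\infty$, put

$$\delta v=-\operatorname{div}v+h\cdot v,\qquad Q_A(v)=\int\gamma\, v^\top (D^2A)\,v=\int A\sum_{i,j}\partial_i\partial_j(\gamma v_iv_j)\,dh .$$

**Definition 2.1.** For $f\in L^2(\gamma)$, let

$$\mathcal E_A(f)=\sup_{v\in C_c^\infty}\{2\langle f,\delta v\rangle-Q_A(v)\}\in[0,\infty].$$

This is a lower semicontinuous quadratic form. Let $\Pi_A$ be the projection onto the closure of its domain, and let $-L_A$ be the associated self-adjoint operator on that closure. Set $T_t^A=e^{tL_A}\Pi_A$ for $t>0$, and $G_A=(1-L_A)^{-1}\Pi_A$.

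If $A$ is smooth with positive Hessian, then $\mathcal E_A(f)=\int\nabla f^\top(\nabla^2A)^{-1}\nabla f\,\gamma$. If $A$ is a maximum of finitely many affine functions, then functions of finite energy are constant on the cells where $A$ is affine, and $T^A_t$ describes jumps between these cells.

We shall need the dual formula

$$\langle g,G_Ag\rangle=\inf_{v\in C_c^\infty}\{\|g-\delta v\|^2+Q_A(v)\}.\tag{2.4}$$

The left side equals $\sup_f\{2\langle g,f\rangle-\|f\|^2-\mathcal E_A(f)\}$, which gives "$\le$". For the converse, let $\mathcal V$ be the Hilbert space generated by the seminorm $Q_A^{1/2}$. Let $(f,w)$ be the component of $(g,0)\in L^2(\gamma)\oplus\mathcal V$ orthogonal to all $(\delta v,v)$. Then $\mathcal E_A(f)\le Q_A(w)$, and the infimum equals $\|f\|^2+Q_A(w)=\langle g,f\rangle$. This gives "$\ge$".

### 2.2. Stability of DA procedures

In the next two lemmas, $\Omega=B_a$ is a ball and $\rho=e^{-U}$, where $U$ is smooth with $\nabla^2U>0$. Put $\delta_\rho v=-\operatorname{div}v+\nabla U\cdot v$. Integrals and norms with weight $\rho$ are taken over $\Omega$.

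The first lemma consists of a van Trees inequality [10] and the Brascamp–Lieb inequality [5]. The latter states that $\mathbb V[f]\le\mathbb E[\nabla f^\top(\nabla^2W)^{-1}\nabla f]$ under a density proportional to $e^{-W}$ on a convex set, if $\nabla^2W>0$.

**Lemma 2.2.** *Let $u$ be bounded, let $f$ and $v$ be smooth on $\bar\Omega$, and let $v$ be tangent to $\partial\Omega$. For every $r>0$,*

$$2\int u\,\delta_\rho v\,\rho\le r\mathcal D_{\rho1_\Omega}(u)+\frac1r\int\{(\delta_\rho v)^2+v^\top\nabla^2\Lambda\, v\}\rho,\tag{2.5}$$

$$\mathcal D_{\rho1_\Omega}(f)\le\int\nabla f^\top\{\nabla^2(\Lambda+U)\}^{-1}\nabla f\,\rho.\tag{2.6}$$

*Proof.* Put $p(h,y)=e^{h\cdot S(y)-\Lambda(h)}\rho(h)$ and $\xi=\delta_\rho v-v\cdot(S-\nabla\Lambda)$. Since $\xi p=-\operatorname{div}_h(vp)$, we have $\int_\Omega\xi p\,dh=0$ for each $y$. Given $h$, the variable $\xi$ has mean $\delta_\rho v$ and variance $v^\top\nabla^2\Lambda v$. Hence

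$$\int u\,\delta_\rho v\,\rho=\iint(u(h)-F(y))\,\xi\,p\,dh\,d\nu$$

for every bounded $F$. Now (2.5) follows from $2st\le rs^2+t^2/r$. For (2.6), apply the Brascamp–Lieb inequality to the normalized $p(\cdot,y)$ on $\Omega$, and integrate in $y$. □

Let $B$ and $g$ be smooth on $\bar\Omega$, with $H=\nabla^2B>0$. Consider the Neumann problem

$$f+\delta_\rho v=g,\qquad v=H^{-1}\nabla f,\qquad v\text{ tangent to }\partial\Omega.\tag{2.7}$$

It is uniformly elliptic with smooth coefficients. It therefore has a solution which is smooth on $\bar\Omega$, and $\|f\|_\infty\le\|g\|_\infty$ ([9], Chaps. 3 and 6). Multiplying by $f\rho$ and integrating gives

$$J:=\int gf\rho=\int(f^2+v^\top Hv)\rho\le\|g\|_\rho^2,\qquad\|\delta_\rho v\|_\rho\le\|g\|_\rho.\tag{2.8}$$

The following lemma is the key to the paper. It bounds the energy of $v$ against a Hessian $\nabla^2\phi$ in terms of $\phi$ itself, with constants that do not depend on $B$. The computation is of Bochner–Reilly type [17]. The sign of the trace term is the algebraic fact behind convexity along generalized geodesics [2]. The use of positivity to pass from second derivatives to supremum norms is modeled on pluripotential theory [4].

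**Lemma 2.3.** *For the solution of (2.7), there is a measure $\mu$ on $\bar\Omega$ with*

$$\mu\ge (v^\top\nabla^2U\,v)\,\rho\,dh,\qquad \mu(\bar\Omega)\le2\|g\|_\rho^2,$$

*such that, for every smooth $\phi$,*

$$\int v^\top\nabla^2\phi\,v\,\rho=\int\phi\,d\mu-2\int\phi\,(v\cdot\nabla g)\,\rho.\tag{2.9}$$

*Proof.* Let $\partial v=(\partial_jv_i)$ be the Jacobian matrix, and put

$$w_i=\sum_j\partial_j(\rho v_iv_j),\qquad\text{so that}\qquad w=\rho\{(\partial v)v-(\delta_\rho v)v\}.$$

Differentiation gives

$$\operatorname{div}w=\rho\{\operatorname{tr}((\partial v)^2)+v^\top\nabla^2U\,v+(\delta_\rho v)^2-2v\cdot\nabla\delta_\rho v\}.$$

By (2.7), $v\cdot\nabla\delta_\rho v=v\cdot\nabla g-v^\top Hv$. On $\partial\Omega$, differentiating $v\cdot h=0$ along $v$ shows that the outer normal component of $w$ is $-\rho|v|^2/a$. Two integrations by parts now give (2.9), with

$$\mu=\{\operatorname{tr}((\partial v)^2)+v^\top\nabla^2U\,v+(\delta_\rho v)^2+2v^\top Hv\}\rho\,dh+a^{-1}|v|^2\rho\,d\mathcal H^{d-1}|_{\partial\Omega}.$$

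Differentiating $Hv=\nabla f$ gives

$$(H\,\partial v)_{ij}=\partial_i\partial_jf-\sum_kv_k\,\partial_i\partial_j\partial_kB .$$

This matrix is symmetric because $H$ is a Hessian. Thus $\partial v$ is similar to the symmetric matrix $H^{-1/2}(H\partial v)H^{-1/2}$, and $\operatorname{tr}((\partial v)^2)\ge0$. This proves the lower bound on $\mu$. Finally, $\phi=1$ in (2.9) gives

$$\mu(\bar\Omega)=2\int g\,\delta_\rho v\,\rho=2(\|g\|_\rho^2-J).\qquad□$$

A first consequence holds at a fixed sample size, with constants free of the dimension. Write $\sigma^2_\Lambda(g)\in[0,\infty]$ for the asymptotic variance of the stationary ergodic average of $g$.

**Theorem 2.4.** *Let $\pi=e^{-U}$, with $U$ smooth and $\nabla^2U\ge I_d$. Consider two DA procedures of the form (2.1) for $\pi$, with log-partition functions $\Lambda$ and $\Lambda'$. Suppose that $|\Lambda'-\Lambda-\ell|\le\varepsilon$ on $\mathbb R^d$ for some affine $\ell$. Then, for every bounded smooth $g$,*

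$$\sigma^2_{\Lambda'}(g)\le\sigma_\Lambda^2(g)+2\mathbb V_\pi[g]+10\,\varepsilon\,\|\nabla g\|_\pi^2.$$

*Proof.* We may assume $\int g\pi=0$. Fix $r>0$ and a ball $\Omega$, and solve (2.7) with $\rho=\pi$ and $B=(\Lambda+U)/r$. Let $G,G'$ be the two resolvents. Taking $u=f1_\Omega$ in (2.3), and using (2.2) and (2.6), we get

$$\langle g,Gg\rangle_\pi\ge J-r\|g\|_\infty^2\int_{\Omega^c}\pi.$$

Next apply (2.5) to the second procedure with $u=G'g$. We have $2u(g-\delta_\rho v)-u^2\le f^2$ in $\Omega$, and $2ug-u^2\le g^2$ outside. Therefore

$$\langle g,G'g\rangle_\pi\le\int_{\Omega^c}g^2\pi+\int_\Omega f^2\pi+\frac1r\Big(\|g\|_\pi^2+\int_\Omega v^\top\nabla^2\Lambda' v\,\pi\Big).$$

Lemma 2.3 gives $\int_\Omega|v|^2\pi\le2\|g\|_\pi^2$. With $\phi=\Lambda'-\Lambda-\ell$, it also gives

$$\int_\Omega v^\top\nabla^2\Lambda'v\,\pi\le r\int_\Omega v^\top Hv\,\pi+\varepsilon\big(2\|g\|_\pi^2+2\sqrt2\|g\|_\pi\|\nabla g\|_\pi\big).$$

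The Brascamp–Lieb inequality gives $\|g\|_\pi\le\|\nabla g\|_\pi$. Letting $\Omega\uparrow\mathbb R^d$, we obtain

$$r\langle g,G'g\rangle_\pi\le r\langle g,Gg\rangle_\pi+\|g\|_\pi^2+5\varepsilon\|\nabla g\|_\pi^2.$$

By the spectral theorem, $r\langle g,Gg\rangle_\pi\uparrow(\sigma_\Lambda^2(g)+\|g\|_\pi^2)/2$ as $r\to\infty$, and likewise for $G'$. □

### 2.3. Convergence of DA procedures

Consider a sequence $(\pi_n,\Lambda_n,K_n)$ as in Section 2.1, with $d$ fixed.

**Assumption 2.5.** The densities $\pi_n$ converge to $\gamma$ locally uniformly. Moreover, $\limsup_n\sup_he^{c|h|}\pi_n(h)<\infty$ for every $c>0$.

Log-concavity of $\pi_n$ is not required. When it holds, the tail condition is automatic (Appendix A).

**Theorem 2.6.** *Let Assumption 2.5 hold. Suppose that $r_n\to\infty$ and that, for some affine functions $\ell_n$,*

$$A_n:=(\Lambda_n-\ell_n)/r_n\to A\quad\text{pointwise on }\mathbb R^d,\tag{2.10}$$

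*where $A$ is finite. If $m_n/r_n\to t\in(0,\infty)$, then*

$$\sup_{|g|\le1}\|K_n^{m_n}g-T_t^Ag\|\to0,\tag{2.11}$$

*where the supremum is over measurable functions. Consequently, the finite dimensional distributions of the stationary chain $(h_{[r_nt]})_{t\ge0}$ converge to those of the stationary Markov process with marginal $\gamma$ and transition operators $T_t^A$.*

*Proof.* Put $G_n=(1+r_n(1-K_n))^{-1}$, and use the subscript $n$ for $L^2(\pi_n)$. By Scheffé's lemma, inner products of uniformly bounded functions in $L^2(\pi_n)$ and in $L^2(\gamma)$ differ by $o(1)$. We write $\rightharpoonup$ for weak\* convergence in $L^\infty$. By (2.10), $Q_{A_n}(v)\to Q_A(v)$ for each $v\in C_c^\infty$, and $\int_{B_R}\Delta A_n$ is bounded for each $R$.

*Step 1: upper bound.* Let $|g_n|\le1$. Let $v_n\in C_c^\infty$ be supported in a fixed ball $\Omega$, with $\|\delta v_n\|$ bounded. For $u_n=G_ng_n$, we have $|u_n|\le1$ and $r_n\mathcal D_{\pi_n}(u_n)\le1$. Since $\gamma1_\Omega\le(1+o(1))\pi_n$, inequality (2.5) gives

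$$2\langle u_n,\delta v_n\rangle\le r_n\mathcal D_{\pi_n}(u_n)+Q_{A_n}(v_n)+o(1).$$

Inserting this in (2.3), we obtain

$$\langle g_n,G_ng_n\rangle_n\le\|g_n-\delta v_n\|^2+Q_{A_n}(v_n)+o(1).\tag{2.12}$$

By (2.4), it follows that $\limsup_n\langle g,G_ng\rangle_n\le\langle g,G_Ag\rangle$ for every bounded $g$.

*Step 2: compactness.* We show that

$$|g_n|\le1,\quad g_n\rightharpoonup0\quad\Longrightarrow\quad\|G_ng_n\|_n\to0.\tag{2.13}$$

By approximation, assume $g_n\in C_c^\infty$. Let $E(h)=c_dh/|h|^d$ be the field whose divergence is the Dirac mass, and put $w_n=-E*(g_n\gamma)$. The map $h\mapsto E(h-\cdot)\gamma(\cdot)$ is continuous into $L^1$, so $w_n\to0$ locally uniformly.

For a cutoff $\eta\in C_c^\infty$, put $v_n=\eta w_n/\gamma$. Then $v_n\to0$ and $\delta v_n-\eta g_n\to0$ uniformly. In particular $Q_{A_n}(v_n)\to0$. By (2.12),

$$\limsup_n\|G_ng_n\|_n^2\le\limsup_n\langle g_n,G_ng_n\rangle_n\le\|1-\eta\|^2.$$

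The right side can be made arbitrarily small.

*Step 3: lower bound.* Let $g\in C_c^\infty$ be supported in $B_R$, where $R\ge1$. Choose a smooth radial Lipschitz function $U$ with $\nabla^2U>0$, such that $\rho=e^{-U}$ satisfies $\rho\ge\gamma$ everywhere and $\rho=\gamma$ on $B_{4R}$. To do so, continue the radial derivative of $-\log\gamma$ beyond $4R$ as a bounded function with derivative in $(0,1]$. By Assumption 2.5,

$$\pi_n\le(1+o(1))\rho\quad\text{uniformly on }\mathbb R^d.$$

Choose balls $\Omega_n\supset B_{5R}$ with $r_n\int_{\Omega_n^c}\pi_n\to0$. Solve (2.7) on $\Omega_n$ with $B=A_n+U/r_n$, and denote the resulting objects by $f,v,H,J_n$. Inequalities (2.2) and (2.6) give

$$r_n\mathcal D_{\pi_n}(f1_{\Omega_n})\le\int v^\top Hv\,\rho+o(1).$$

Also $\|f1_{\Omega_n}\|_n^2\le\int f^2\rho+o(1)$ and $\langle g,f\rangle_n=J_n+o(1)$. Hence (2.3) yields

$$\langle g,G_ng\rangle_n\ge J_n-o(1).\tag{2.14}$$

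We now use $v$ as a trial field for the limit $A$. Take a smooth $0\le\eta\le1$ supported in $B_{2R}$, with $\eta=1$ on $B_R$ and $|\nabla\eta|\le2/R$. By Lemma 2.3,

$$\int_{B_{4R}}|v|^2\gamma\le2\|g\|^2.\tag{2.15}$$

Since $g-\delta(\eta v)=\eta f+\nabla\eta\cdot v$, it follows that

$$\|g-\delta(\eta v)\|^2\le\int f^2\rho+C\|g\|^2/R,\tag{2.16}$$

with an absolute constant $C$.

It remains to bound $Q_A(\eta v)$. For each $n$, choose a mollification $A'$ of $A$ such that $|Q_{A'}(\eta v)-Q_A(\eta v)|\le1/n$ and $|A'-A|\le1/n$ on $B_{4R}$. Then $|A'-B|\le\varepsilon$ on $B_{4R}$ for some positive $\varepsilon=\varepsilon_n\to0$. On this ball, put

$$\psi=A'-B+\varepsilon(6-|h|^2/R^2).$$

We have $\psi\le7\varepsilon$. Moreover $\psi\ge\varepsilon$ on $B_{2R}$, and $\psi<0$ outside $B_{3R}$. Let $\beta$ be smooth and convex, with $\beta=0$ on $(-\infty,0]$ and $\beta'=1$ on $[\varepsilon,\infty)$. Then $\phi=\beta(\psi)$, extended by zero, is smooth and satisfies

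$$0\le\phi\le7\varepsilon,\qquad\nabla^2\phi\ge1_{B_{2R}}\nabla^2A'-H-2\varepsilon1_{B_{4R}}I_d .$$

Applying (2.9) to $\phi$, and using (2.15), we find

$$Q_{A'}(\eta v)\le\int v^\top Hv\,\rho+20\,\varepsilon\,\|g\|(\|g\|+\|\nabla g\|).\tag{2.17}$$

Together, (2.4), (2.16) and (2.17) give $\langle g,G_Ag\rangle\le J_n+C\|g\|^2/R+o(1)$. Combining this with (2.14), and letting first $n$ and then $R$ tend to infinity, we obtain

$$\liminf_n\langle g,G_ng\rangle_n\ge\langle g,G_Ag\rangle.$$

*Step 4: conclusion.* The resolvents are contractions. Hence Steps 1 and 3, approximation and polarization show that $e_n:=G_ng-G_Ag\rightharpoonup0$ for each bounded $g$. By (2.13),

$$\|e_n\|^2=\langle g,G_ne_n\rangle_n-\langle G_Ag,e_n\rangle+o(1)\to0.$$

Using (2.13) again, $G_ng_n\to G_Ag$ in $L^2(\gamma)$ whenever $g_n\rightharpoonup g$. By iteration, $p(G_n)g_n\to p(G_A)g$ for every polynomial $p$ with $p(0)=0$.

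These polynomials approximate $F(s)=e^{-t(1/s-1)}$, with $F(0)=0$, uniformly on $[0,1]$. We have $F(G_A)=T_t^A$. Also $K_n^{m_n}-F(G_n)$ tends to zero in the operator norm of $L^2(\pi_n)$, because

$$\sup_{0\le\lambda\le1}|\lambda^{m_n}-e^{-tr_n(1-\lambda)}|\to0.$$

We have proved, also along any subsequence, that

$$g_n\rightharpoonup g\quad\Longrightarrow\quad\|K_n^{m_n}g_n-T_t^Ag\|\to0.\tag{2.18}$$

If $g_k\rightharpoonup g$, choose increasing $n_k$ with $\|K_{n_k}^{m_{n_k}}g_k-T_t^Ag_k\|\le1/k$. Then (2.18) shows that

$$\|T_t^Ag_k-T_t^Ag\|\to0.\tag{2.19}$$

Now (2.11) follows from (2.18), (2.19) and weak\* compactness of $\{|g|\le1\}$. The operators $T_t^A$ are Markov, being limits of Markov operators. Repeated use of (2.18) gives the convergence of finite dimensional distributions. □

### 2.4. Properties of the limit

**Proposition 2.7.** *Let $A$ be a finite convex function.*

1. *There is a sequence of DA procedures satisfying the assumptions of Theorem 2.6 with limit $A$.*
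2. *As $t\to\infty$, $\sup_{|g|\le1}\|T_t^Ag-\int g\gamma\|\to0$.*
3. *If $A$ is not affine, there is $g\in C_c$ such that $T_t^Ag$ is nonconstant for every $t>0$.*
4. *Suppose that $\nabla A\in L^2(\gamma)$. Then, for every $e\in\mathbb R^d$,*
$$\int_0^\infty T_t^A(e\cdot h)\,dt=\partial_eA-\int\partial_eA\,\gamma .\tag{2.20}$$
*Within this class, the limit process determines $A$ up to an affine function, and it is Gaussian if and only if $A$ is a polynomial of degree at most two.*

*Proof.* (1) Write $A=\sup_j\ell_j$ with affine $\ell_j$. Take $\pi_n=\gamma$, $r_n=n$ and $\Lambda_n=\log\sum_{j\le n}e^{n\ell_j}$.

(2) If $\mathcal E_A(f)=0$, then $\langle f,\delta v\rangle=0$ for all $v$, so $f$ is constant. Thus $T_t^Ag\to\int g\gamma$ for each $g$. The convergence is uniform because $\{T_1^Ag:|g|\le1\}$ is compact by (2.19).

(3) Let $|e|=1$ and $f=\arctan(\partial_eA)$. If $A$ is smooth, then $0<\arctan'\le1$ gives

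$$2\langle f,\delta v\rangle-Q_A(v)\le\int\arctan'(\partial_eA)^2\,\partial_e^2A\,\gamma\le\int\partial_ef\,\gamma=\langle f,e\cdot h\rangle\le2.$$

By mollification, $\mathcal E_A(f)\le2$ for every convex $A$. For some $e$, the function $f$ is nonconstant. Hence $\Pi_Ag$ is nonconstant for some $g\in C_c$. The claim follows since $e^{tL_A}$ is injective and fixes constants.

(4) Take $v=\eta e$ with cutoffs $\eta\uparrow1$, so that $\delta v\to e\cdot h$ in $L^2(\gamma)$. We find

$$c_e:=\int\gamma\,e^\top(D^2A)e=\langle\partial_eA,e\cdot h\rangle,\qquad2\langle f,e\cdot h\rangle-\mathcal E_A(f)\le c_e\quad\text{for all }f.$$

The Cauchy–Schwarz inequality gives $\mathcal E_A(\partial_eA)\le c_e$, so $f=\partial_eA$ attains equality. Therefore $-L_A\partial_eA=\Pi_A(e\cdot h)$, and integration in time gives (2.20).

If the process is Gaussian, then $T_t^A(e\cdot h)$ is linear, and so $\nabla A$ is affine. Conversely, let $A=h^\top\Gamma h/2$. Apply Theorem 2.6 with $\pi_n=\gamma$ and $y\sim N(r_n\Gamma h,r_n\Gamma)$. The chain is a Gaussian autoregression with matrix $(I_d+r_n\Gamma)^{-1}r_n\Gamma$. Its limit is Gaussian with autocovariance $e^{-t\Gamma^{-1}}$ for $t>0$, understood as zero on $\ker\Gamma$. □

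Identity (2.20) is a limiting form of the linearity of posterior expectations of the mean parameter, which is used in [8] to diagonalize conjugate Gibbs samplers.

As in [14], write $I_M^n(g)=M^{-1}\sum_{m<M}g(h_m)$ and $I^n(g)=\int g\pi_n$. The next result does not assume (2.10).

**Corollary 2.8.** *Let Assumption 2.5 hold and let $r_n\to\infty$. Suppose that, for every sufficiently large $R$,*

$$\int_{B_R}\operatorname{tr}\nabla^2\Lambda_n(h)\,dh\asymp r_n\qquad(n\to\infty).\tag{2.21}$$

*Then $I^n_{M_n}(g)-I^n(g)\to0$ in probability for all bounded continuous $g$ if and only if $M_n/r_n\to\infty$. Condition (2.21) holds in particular under (2.10) with $A$ not affine.*

*Proof.* By the Poincaré inequality applied twice, $\Lambda_n/r_n$ is bounded in $L^1(B_R)$ modulo affine functions. By convexity, it is locally bounded once its tangent plane at $0$ is subtracted. Thus every subsequence has a further subsequence satisfying (2.10). The lower bound in (2.21) shows that the limit $A$ is not affine. We work along such a subsequence.

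Let $|g|\le1$ and $\bar g=g-I^n(g)$. The covariances $c_m=\langle\bar g,K_n^m\bar g\rangle_n$ lie in $[0,1]$ and decrease in $m$. Hence

$$c_M\le\mathbb V[I_M^n(g)]\le2tr_n/M+2c_{[tr_n]}.$$

If $M_n/r_n\to\infty$, the upper bound, Theorem 2.6 and Proposition 2.7(2) show that the variance tends to zero. If instead $M_n\le tr_n$ along a subsequence, take $g$ from Proposition 2.7(3). The lower limit of the variance is then at least $\mathbb V_\gamma[T_{t/2}^Ag]>0$. Since $g$ is bounded, convergence in probability fails.

The last assertion follows from the convergence of $D^2A_n$ to $D^2A$ as measures. □

## 3. Application

### 3.1. Logistic model with missing responses

Let $d\ge2$ and $b(s)=\log(1+e^s)$. The covariates $z^1,\dots,z^n$ are i.i.d. with a continuous positive density $q$, and $P_\theta(y=1\mid z)=b'(z\cdot\theta)$. The observation $x_n$ consists of all covariates and of the responses with $|z^i|\le1$. The prior is standard normal and the true value is $\theta^*\ne0$. We study the stationary procedure (1.2). The missing cases drop out of the likelihood, so the slow convergence found below is due entirely to the augmentation.

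Let $u_n$ be the posterior mode and $\mathcal I$ the Fisher information of the observed model. We use the local coordinates

$$\theta=u_n+k/\sqrt n,\qquad h=\mathcal I^{1/2}k.$$

The posterior condition is checked in Appendix A. With $\tilde b(s,a)=b(s+a)-b(s)-b'(s)a$, the log-partition function is, up to an affine term,

$$\Lambda_n=\sum_{i:|z^i|>1}\tilde b\big(z^i\cdot u_n,\ z^i\cdot k/\sqrt n\big).\tag{3.1}$$

Let $\mathcal F_n$ be generated by the missingness pattern and the complete cases. The posterior is $\mathcal F_n$-measurable. Given $\mathcal F_n$, the covariates in (3.1) are i.i.d., and their total mean measure is $(1+o_{\mathbb P}(1))\,n\,q(z)1_{\{|z|>1\}}dz$. Means of sums over these covariates are taken conditionally on $\mathcal F_n$. We work on events of probability tending to one on which $u_n\to\theta^*$ and the factor $1+o_{\mathbb P}(1)$ tends to one.

Our main case is

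$$|z|^{d+\kappa}q(z)\to c_0\in(0,\infty)\quad(|z|\to\infty),\qquad0<\kappa<1.\tag{3.2}$$

Uniformly for $\theta$ near $\theta^*$ and $L\ge1$, we then have

$$\int_{|z|\le L}|z|^2b''(z\cdot\theta)\,q\,dz\le CL^{1-\kappa},\qquad\int_{|z|>L}|z|\,b''(z\cdot\theta)\,q\,dz\le CL^{-\kappa}.\tag{3.3}$$

To see this, let $z_\perp$ be the projection of $z$ on $\theta^\perp$. Bound $|z|^2q$ by $C(1+|z_\perp|)^{2-d-\kappa}$, and bound $|z|q1_{\{|z|>L\}}$ by $C\max(L,|z_\perp|)^{1-d-\kappa}$. Integrate first along $\theta$, using $\int b''=1$, and then over $z_\perp$.

### 3.2. Limit results

Let $\mathcal N$ be a Poisson process of points $(w,s)\in(\theta^*)^\perp\times\mathbb R$ with intensity $c_0|\theta^*|^{-1}|w|^{-d-\kappa}\,dw\,ds$. Define

$$A(h)=\sum_{(w,s)\in\mathcal N}|s+w\cdot k|\,1_{\{s(s+w\cdot k)<0\}},\qquad k=\mathcal I^{-1/2}h.\tag{3.4}$$

Each term is convex. For $|k|\le R$, the sum is at most $RZ(R)$, where $Z(R)=\sum_{|s|\le R|w|}|w|$. In polar coordinates, $Z$ is seen to be a $\kappa$-stable subordinator. Hence $A$ is almost surely finite and of polynomial growth. Its Hessian is a nonzero measure carried by the countable dense family of hyperplanes $s+w\cdot k=0$.

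**Theorem 3.1.** *Assume (3.2), and put $r_n=n^{(1-\kappa)/(2\kappa)}$. The observations $x_n$ and the process $\mathcal N$ can be realized on one probability space so that the conclusion of Theorem 2.6 holds almost surely, with $A$ given by (3.4). For almost every $\mathcal N$, the limit process is not Gaussian. Moreover,*

$$I_{M_n}^n(g)-I^n(g)=o_{\mathbb P}(1)\ \text{ for all bounded continuous }g\iff M_n/r_n\to\infty.$$

*Proof.* We first show that $\Lambda_n/r_n$ converges to $A$ in finite dimensional distributions. Put $a_n=\sqrt n\,r_n$, so that $a_n^\kappa=\sqrt n$ and $a_n^{1-\kappa}=r_n$. Fix finitely many $k$, a number $R\ge1+\max|k|$, and $\varepsilon>0$. We split (3.1) into three parts.

*Small covariates, $|z|\le\varepsilon a_n$.* By Taylor's formula and (3.3), their contribution to $\Lambda_n/r_n$ has mean at most $C|k|^2\varepsilon^{1-\kappa}$.

*Large covariates with $|z\cdot u_n|>R|z|/\sqrt n$.* Put $\zeta=|z|/\sqrt n\ge\varepsilon r_n$. On the segment from $u_n$ to $u_n+k/\sqrt n$, we have $|z\cdot\theta|\ge\zeta$. Since $b''(s)\le e^{-|s|}$, each term is at most $|k|^2\zeta^2e^{-\zeta}$. The sum of at most $n$ such terms tends to zero.

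*The remaining large covariates.* Write

$$z=a_nw+r_ns\,u_n/|u_n|^2,\qquad w\in u_n^\perp.$$

Identify $u_n^\perp$ with $(\theta^*)^\perp$ by rotations tending to the identity. For these points $|z|/a_n=|w|(1+O(1/n))$, so their region in the coordinates $(w,s)$ tends to $\{|w|>\varepsilon,\ |s|\le R|w|\}$. Their mean density is

$$(1+o(1))\,n\,a_n^{d-1}r_n|u_n|^{-1}q(z)\longrightarrow c_0|\theta^*|^{-1}|w|^{-d-\kappa}.$$

It is dominated by the integrable function $C|w|^{-d-\kappa}1_{\{|w|>\varepsilon/2,\ |s|\le2R|w|\}}$. Hence these points converge in law to the corresponding finite part of $\mathcal N$.

For each such point, $z\cdot u_n=r_ns$ and $z\cdot k/\sqrt n=r_n(w\cdot k+o(1))$. Also

$$r^{-1}\tilde b(rs,ra)\to|s+a|\,1_{\{s(s+a)<0\}}\qquad(r\to\infty),$$

locally uniformly on $\{s\ne0\}$. Thus the third part, divided by $r_n$, converges in law to the sum (3.4) restricted to $|w|>\varepsilon$. Letting $\varepsilon\to0$ proves the claimed convergence.

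Apply Skorokhod's representation to the values, at rational $h$, of $\Lambda_n/r_n$ and of the function $U_n$ of Appendix A. Then draw $x_n$ from its conditional law given these values. By convexity, Assumption 2.5 and (2.10) hold almost surely. Theorem 2.6 gives the limit, and Proposition 2.7(4) shows that it is not Gaussian.

Corollary 2.8 gives the last assertion. For its necessity part, choose $g$ in Proposition 2.7(3) from a fixed countable subset of $C_c$ that is dense in $L^2(\gamma)$. One member of this set then works with positive probability. □

The environment can also average out. Take $q$ standard normal, and let the *missing* responses have success probability $b'(\lambda_nz\cdot\theta)$, where $\lambda_n\to\infty$. The complete cases follow the same logistic model as before. We call this the *steep model*.

**Proposition 3.2.** *In the steep model, for any $\lambda_n\to\infty$, the observations can be realized so that the conclusion of Theorem 2.6 holds almost surely with $r_n=\lambda_n$ and*

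$$A(h)=\frac1{2|\theta^*|}\int_{z\in(\theta^*)^\perp,\ |z|>1}(z\cdot k)^2q(z)\,dz,\qquad k=\mathcal I^{-1/2}h.$$

*The limit is Gaussian, with an Ornstein–Uhlenbeck component of dimension $d-1$. The exact order of weak consistency is $\lambda_n$.*

*Proof.* Now $\Lambda_n/\lambda_n=\sum\xi_i$, where $\xi_i=\lambda_n^{-1}\tilde b(\lambda_nz^i\cdot u_n,\lambda_nz^i\cdot k/\sqrt n)$. By Taylor's formula, the mean of this sum is

$$(1+o(1))\int_0^1(1-t)\int_{|z|>1}(z\cdot k)^2\lambda_nb''\big(\lambda_nz\cdot(u_n+tk/\sqrt n)\big)q(z)\,dz\,dt.$$

This tends to $A(h)$, since $\lambda_nb''(\lambda_n\cdot)$ is an approximate identity. The same formula shows that $\sum|z^i|\xi_i$ has bounded mean. As $0\le\xi_i\le|z^i||k|/\sqrt n$, the variance of $\sum\xi_i$ is $O(n^{-1/2})$. We conclude as in Theorem 3.1, using the description of the Gaussian limit in the proof of Proposition 2.7. □

### 3.3. Degeneracy results

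We now compare these time scales with the size of one step. Put $\tau_n=n^{-1/(1+\kappa)}$ under (3.2), and $\tau_n=n^{-1}$ in the steep model.

**Proposition 3.3.**

1. *In either model, let $\chi$ be a real $C^1$ function near $\theta^*$ with $\nabla\chi(\theta^*)\ne0$. Then $\mathbb E[\min\{1,|\chi(\theta_1)-\chi(\theta_0)|^2/\tau_n^2\}\mid x_n]$ is bounded away from zero in probability.*
2. *Under (3.2), the map $\varphi(\theta)=\theta/|\theta|$ satisfies $\varphi(\theta_1)-\varphi(\theta_0)=O_{\mathbb P}(\tau_n)$. In particular, the procedure has the $\varphi$-local degeneracy of [14].*

*Proof.* (1) Let $V(\theta,e)$ be the total variation distance between the imputation laws at $\theta$ and $\theta+e$. Take $\theta$ near $\theta^*$ and $|e|$ small.

Assume (3.2). The squared Hellinger distance for one missing response is at most

$$C\min\{|z|^2|e|^2,\ |z||e|\}\int_0^1b''(z\cdot(\theta+te))\,dt.$$

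The first bound comes from the Fisher information and the second from total variation. By subadditivity and (3.3) with $L=1/|e|$, we get $\mathbb E[V^2\mid\mathcal F_n]\le Cn|e|^{1+\kappa}$. In the steep model, summing the total variation distances gives $\mathbb E[V\mid\mathcal F_n]\le Cn|e|$. In both cases, therefore,

$$\mathbb E[V(\theta,e)\mid\mathcal F_n]\le C(|e|/\tau_n)^{1/2}\qquad(|e|\le\tau_n).\tag{3.5}$$

Let $p_n$ be the posterior density of $\theta$. Pair $\theta$ with $\theta+e$ in the definition of $\mathcal D$, and keep only the common part of their imputation laws. For bounded $\psi$, this gives

$$\mathcal D_{p_n}(\psi)\ge\frac14\int\min\{p_n(\theta),p_n(\theta+e)\}\,|\psi(\theta+e)-\psi(\theta)|^2(1-V(\theta,e))\,d\theta.\tag{3.6}$$

Take $e=\varepsilon\tau_n\nabla\chi(\theta^*)/|\nabla\chi(\theta^*)|^2$ and $\psi=\exp\{i\chi/(\varepsilon\tau_n)\}$. Since $\tau_n=o(n^{-1/2})$, the minimum in (3.6) has total mass tending to one and concentrates at $\theta^*$. There the phase increment of $\psi$ tends to $1$.

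By (3.5) and Markov's inequality, $\mathcal D_{p_n}(\psi)\ge1/20$ with probability at least $1-C\sqrt\varepsilon-o(1)$. On the other hand,

$$2\mathcal D_{p_n}(\psi)\le\mathbb E\big[\min\{4,|\chi(\theta_1)-\chi(\theta_0)|^2/(\varepsilon\tau_n)^2\}\mid x_n\big].$$

As $\varepsilon$ is arbitrarily small, the claim follows.

(2) Given the completed data, $\theta_0$ and $\theta_1$ are independent with a density $e^{-W}$. Integration by parts gives

$$\mathbb E[(\nabla W(\theta_1)-\nabla W(\theta_0))\cdot(\theta_1-\theta_0)]=2d.$$

The function $W$ is a sum of convex terms, which include the $b(z^i\cdot\theta)$. Each index with $z^i\cdot\theta_0\ge1$ and $z^i\cdot\theta_1\le0$ contributes at least $b'(1)-b'(0)$ to the product. The number $N$ of such indices therefore has bounded mean.

Choose a $1/4$-net of bounded cardinality in the unit sphere of $\theta_0^\perp$. For $\omega$ in the net and $M>0$, let $N_\omega$ count the covariates satisfying

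$$1\le z\cdot\theta_0\le2,\qquad|z_\perp|\ge\frac8{M\tau_n},\qquad\Big|\frac{z_\perp}{|z_\perp|}+\omega\Big|\le\frac14,$$

where $z_\perp$ is the projection on $\theta_0^\perp$. Given $\mathcal F_n$, the draw $\theta_0$ is independent of the covariates of the missing cases. By (3.2), for large $n$ and $\theta_0$ near $\theta^*$, each $N_\omega$ is conditionally binomial with mean at least $cn(M\tau_n)^{1+\kappa}=cM^{1+\kappa}$.

Write $\theta_1=a\theta_0+\zeta$ with $\zeta\perp\theta_0$. Then $a\to1$ in probability. Suppose that $1/2\le a\le2$ and $|\zeta|\ge M\tau_n$, and take $\omega$ within $1/4$ of $\zeta/|\zeta|$. Every covariate counted by $N_\omega$ satisfies

$$z\cdot\theta_1\le4-|z_\perp||\zeta|/2\le0.$$

Thus $N\ge\min_\omega N_\omega$. The inequalities of Markov and Chebyshev give

$$\limsup_n\mathbb P(|\zeta|\ge M\tau_n)\le CM^{-1-\kappa},$$

which proves the claim. □

By part (1), for every nonzero linear projection the ratio (1.1) is $O_{\mathbb P}(1/(n\tau_n^2))$. The results compare as follows.

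| Model | Upper bound for (1.1) | Exact order of weak consistency | Limit |
|---|---|---|---|
| Tail index $\kappa<1$ | $n^{(1-\kappa)/(1+\kappa)}$ | $n^{(1-\kappa)/(2\kappa)}$ | non-Gaussian, random |
| Steep, $\lambda_n/n\to\infty$ | $n$ | $\lambda_n$ | Gaussian |

Under (3.2), the steps of $\varphi$ have exact order $\tau_n$. For the same posterior, consider instead the latent variable $y\sim N(h,n\tau_n^2I_d)$. Its steps in $\varphi$ also have exact order $\tau_n$, by (3.6) and the bound $\mathbb E|h_1-h_0|^2\le2dn\tau_n^2$. By Corollary 2.8, its order of weak consistency is only $n^{(1-\kappa)/(1+\kappa)}$. Hence the posterior and the order of degeneracy together do not determine the order of weak consistency.

## 4. Final remark

For exponential family imputation under Assumption 2.5 and (2.21), the cost of a degenerate DA procedure is the missing information averaged over the region where the posterior lives. The mean squared step behaves instead like an average of inverse information. It is insensitive to thin sets on which the information is very large, and Section 3 shows that such sets can govern the chain. In the steep model this happens even though the limit is Gaussian.

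Two extensions are not covered here.

1. We proved convergence of transition operators and of finite dimensional distributions for the stationary chain. We make no claim about spectral gaps or about starting points far in the tails.
2. Both inequalities of Lemma 2.2 involve the same Hessian because (2.1) is a natural exponential family. Other imputation laws, including those for the cutpoints of the cumulative probit model in [14], need a different comparison.

## Appendix A. Posterior condition

Suppose that $\pi_n\propto e^{-U_n}$, where the $U_n$ are finite and convex and $U_n(h)\to|h|^2/2$ on a dense set. Then the convergence is locally uniform. Fix $c>0$. For large $n$, the increase of $U_n$ along each ray between the radii $c$ and $c+1$ is at least $c$. Convexity then gives $U_n(h)\ge c|h|-C$ on $\mathbb R^d$, with $C$ independent of $n$. By dominated convergence the normalizing constants converge, and Assumption 2.5 follows.

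In Section 3, the negative log posterior is convex and involves only covariates with $|z|\le1$. By the law of large numbers, after division by $n$ it converges, up to an additive constant, to a strictly convex function minimized at $\theta^*$. Hence $u_n\to\theta^*$ in probability. Its normalized third derivatives are bounded, and its normalized Hessian at $u_n$ tends to

$$\mathcal I=\int_{|z|\le1}b''(z\cdot\theta^*)\,zz^\top q(z)\,dz>0.$$

Let $U_n$ be the negative log posterior in the coordinate $h$, with $U_n(0)=0$. Taylor's formula at the mode gives $U_n(h)\to|h|^2/2$ in probability for each $h$. After the Skorokhod representation used in Section 3.2, the preceding paragraph applies almost surely.
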